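# Softmax Polarization under Analytic Losses with Bounded Values: An Exact Time Law and a Head-Dimension Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient flow is known to polarize a softmax head trained to output one fixed vector. We determine what happens for arbitrary finite datasets, several heads, and any real-analytic downstream network and loss. We assume that the scores are linear in the attention parameters $w$ and that the other parameters stay bounded, as they do under any positive weight decay on them. From every such initialization,
$$w(t)=\bar w_1\log t+\bar w_2\log\log t+\cdots+w_\infty+o(1),$$
with finitely many pairwise orthogonal coefficients $\bar w_k$, and $t(\mathcal L(t)-\mathcal L_\infty)\to\|\bar w_1\|^2$. Hence some attention weight vanishes in the limit exactly when the loss converges at rate $1/t$. No convexity or nondegeneracy is needed. We then bound how many tokens survive when the values are trained. For linearly independent queries, tokens in general position and almost every initialization, each query either has zero backpropagated gradient in the limit or attends to at most $p$ tokens, where $p$ is the value dimension. This bound is sharp and independent of the context length.

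## 1 Introduction

Trained attention heads often use only a few of the tokens available to them. Varre et al. (2026) trace this to the joint training of values and scores. They study a head whose target is the same for all inputs, which reduces to the value–softmax model $\mathbf V\sigma(a)$. Under logistic loss its attention becomes one-hot. Under square loss it stays dense, and they bound its polarization while the residual keeps its signs. From these bounds they propose a duality: slower optimization gives sharper attention.

A head inside a network has many queries, its targets depend on the input, and its gradient passes through a nonconvex network that is also learning. The orderings used in the constant-target analysis are then unavailable. One-hot attention cannot be the general answer either, since some tasks require averaging. We therefore ask: *on a general task, when does attention polarize, at what speed, and onto how many tokens?*

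We work throughout with gradient flow, finite data, analytic losses, unpenalized attention parameters that enter the scores linearly, and bounded remaining parameters. In this setting we prove the following.

- **A time law.** The attention parameters equal a finite sum of iterated logarithms plus a convergent term (Theorem 3.1).
- **An exact duality.** One number governs the growth of the scores, the accumulated gradient and the excess loss (Theorem 3.2). Under strict complementarity it is the value of a max-margin problem (Corollary 3.3).
- **A sharp sparsity bound.** Consider a query whose scores can be adjusted separately from the others. For almost every initialization, if its gradient does not vanish, it ends on at most $p$ tokens, provided its tokens are in general position (Theorem 3.4). When heads are summed, all but at most $p-1$ of them are one-hot on that query.

The unregularized separable case, in which the values diverge, lies outside these assumptions.

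### 1.1 Related Work

**Polarization of softmax.** Besides the results above, Varre et al. (2026) name input-dependent targets and multiple heads as open directions. Xu et al. (2026) identify the face selected by a softmax router with fixed experts under square loss. They also show that, with trainable experts and a common target, the limit is dense from every initialization.

**Implicit bias of attention.** For a fixed linear readout and under geometric conditions, Tarzanagh et al. (2023) prove directional convergence to a max-margin token selector. For nonlinear readouts they propose, and test numerically, a splitting into a max-margin direction and a finite part. Li et al. (2024) prove such a splitting in a convex next-token setting. Theorem 3.1 and Corollary 3.3 give it for jointly trained nonconvex readouts, with iterated-logarithmic corrections. Those corrections were found by Soudry et al. (2018) for linear classifiers on degenerate separable data, with a bounded remainder.

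**Tame gradient flows.** Kurdyka et al. (2000) proved Thom's gradient conjecture. Do et al. (2026) establish its version at infinity for definable potentials, and non-oscillation for definable potentials is treated in arXiv:2612.33902. We therefore claim no novelty for the mere existence of limits, although our proof does not use these recent results. Definability does not determine a time law: the potential $1/y$ gives growth $t^{1/3}$.

Our proof borrows the control-function and trapping arguments of Łojasiewicz and of Kurdyka et al. (2000), and the normalized-margin monotonicity of Lyu & Li (2020). Lemma A.1 is in the spirit of logarithmic limit sets (Bergman, 1971). The additional ingredient is an induction that removes one scale at a time with exponentially small errors. The sparsity bound combines saddle avoidance (Lee et al., 2016), here at infinity, with the dimension count behind the Carathéodory and Shapley–Folkman theorems.

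## 2 Problem Setup

**Notation.** We write $\sigma$ for softmax, $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\log_k$ for the $k$-fold iterated logarithm. For positive quantities, $a\ll b$ means $a/b\to0$, $a\lesssim b$ means $a=O(b)$, and $a\asymp b$ means $a\lesssim b\lesssim a$.

**The objective.** The parameters are $y=(w,\theta)\in\mathbb R^{n_1}\times\mathbb R^{n_2}$. Finitely many fixed vectors $\phi_{ij}$ define attention rows
$$s_i=\sigma\big((\langle\phi_{ij},w\rangle)_j\big).$$
The list $S(w)=(s_i)_i$ lies in a product $\Delta$ of closed simplices.

**Assumption 2.1.** $\mathcal L(w,\theta)=F(S(w),\theta)$, where $F$ is bounded below on $\Delta\times\mathbb R^{n_2}$ and real-analytic on a neighborhood of that set.

**Gradient flow.** We study $\dot y=-\nabla\mathcal L(y)$. Since $\int\|\dot y\|^2dt<\infty$, solutions exist for all $t\ge0$, and the loss decreases to a limit $\mathcal L_\infty$. A trajectory is *admissible* if $\theta(t)$ is bounded.

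**An attention layer.** Query $i$ has an embedding $q_i\in\mathbb R^d$ and sees tokens $z_{ij}\in\mathbb R^d$, the rows of $Z_i$. Contexts may overlap, so any mask is allowed. Head $h$ has a merged attention matrix $W_A^h\in\mathbb R^{d\times d}$ and a value matrix $W_V^h\in\mathbb R^{p\times d}$. We set
$$s_i^h=\sigma(Z_iW_A^hq_i),\qquad \beta_i^h=W_V^hZ_i^\top s_i^h,\qquad \mathcal L=\ell\big((\beta_i^h)_{i,h},\vartheta\big)+\tfrac\lambda2\|\theta\|^2. \tag{1}$$
Here $w=(W_A^h)_h$, $\theta=((W_V^h)_h,\vartheta)$ and $\lambda\ge0$. The function $\ell$ is analytic and bounded below. It contains the labels and a downstream network with parameters $\vartheta$.

Assumption 2.1 holds, with one row for each query and head. If $\lambda>0$, every trajectory is admissible. The value–softmax model is the case of one head, one unit query and $Z=I$.

## 3 Polarization for General Tasks

We first describe every admissible trajectory. We then use the training of the values to bound the support of the limit.

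### 3.1 The time law

**Theorem 3.1 (Expansion).** *Under Assumption 2.1, consider any admissible trajectory. Then $\theta(t)$ converges, and there are an integer $0\le m\le n_1$, pairwise orthogonal nonzero vectors $\bar w_1,\dots,\bar w_m$, and a vector $w_\infty$ such that*
$$w(t)=\sum_{k=1}^m\bar w_k\log_kt+w_\infty+o(1).$$
*Consequently each attention weight converges, and is asymptotic to $c\,t^{-\alpha_1}(\log t)^{-\alpha_2}\cdots(\log_{m-1}t)^{-\alpha_m}$ for some $c>0$ and real exponents $\alpha_k$.*

Every $m$ occurs. Take two-token rows with weights $x_k=1/(1+e^{w_k})$, and let $F=x_1+x_1x_2+\dots+x_1\cdots x_m$. Then $\dot w_k\asymp e^{-w_1-\dots-w_k}$, so all $w_k$ diverge. The ratio of the two sides then tends to one, and integration gives $w_k=\log_kt+o(1)$.

We set $\bar w_1=0$ when $m=0$.

**Theorem 3.2 (Polarization–optimization duality).** *Under the hypotheses of Theorem 3.1,*
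$$\lim_{t\to\infty}\frac{\|w(t)\|}{\log t}=\lim_{t\to\infty}\frac1{\log t}\int_0^t\|\nabla\mathcal L\|=\lim_{t\to\infty}\sqrt{t\,(\mathcal L(t)-\mathcal L_\infty)}=\|\bar w_1\|.$$
*Exactly one of the following holds.*

*(a) **Dense and fast.** All attention weights have positive limits, $\int_0^\infty\|\nabla\mathcal L\|<\infty$, and $\mathcal L(t)-\mathcal L_\infty=O(t^{-1-\epsilon})$ for some $\epsilon>0$.*

*(b) **Polarized and slow.** Some attention weight tends to zero, $\bar w_1\neq0$, and $\mathcal L(t)-\mathcal L_\infty\sim\|\bar w_1\|^2/t$.*

**Idea of the proof.** After a change of clock, the flow is gradient ascent on $g=-\log(\mathcal L-\mathcal L_\infty)$. Unless the trajectory has finite length, it has a limiting direction, along which $g$ grows linearly. Subtracting this linear part leaves a function that is almost constant in that direction. The other coordinates follow its gradient, so the argument repeats in one fewer dimension on a logarithmically slower clock.

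Let $A_i$ be the support of the limit of $s_i$, and write $F_{ij}=\partial F/\partial s_{ij}$.

**Corollary 3.3 (The leading coefficient).** *Suppose in addition that, at the limit, $F_{ik}>\sum_js_{ij}F_{ij}$ for all $i$ and all $k\notin A_i$. Then $\bar w_1$ is the minimum-norm solution of*
$$\langle\phi_{ij}-\phi_{ik},w\rangle=0\quad(j,k\in A_i),\qquad\langle\phi_{ij}-\phi_{ik},w\rangle\ge1\quad(j\in A_i,\ k\notin A_i).$$

The hypothesis is strict complementarity: moving attention to a discarded token raises the loss to first order. The constant in the $1/t$ rate then depends on the loss only through the supports $A_i$.

### 3.2 How many tokens survive

We now specialize to the layer (1). Call query $i$ *steerable* if, for each $x\in\mathbb R^d$, some matrix $B$ makes $Z_iBq_i-Z_ix$ and all $Z_kBq_k$, $k\ne i$, constant vectors. Adding $B$ to an attention matrix then tilts row $i$ by $Z_ix$ and leaves the other rows unchanged.

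This is an overparameterization condition. It holds whenever $q_i$ lies outside the span of the other queries, whatever the context lengths. In particular it holds for all queries of one sequence with one-hot positional encodings.

At the limit of an admissible trajectory, let
$$r_i^h=-\nabla_{\beta_i^h}\ell,\qquad A_i^h=\operatorname{supp}s_i^h,\qquad D_i^h=\operatorname{span}\{z_{ij}-z_{ik}:j,k\in A_i^h\}.$$
A context is in *general position* if any $p+1$ or fewer of its tokens are affinely independent.

**Theorem 3.4 (Head-dimension bound).** *For the layer (1) there is a Lebesgue-null set of initializations outside which every admissible trajectory satisfies the following, for every steerable query $i$.*

*(a) **One head.** If $r_i^h\ne0$, then $W_V^h$ maps $D_i^h$ injectively into $(r_i^h)^\perp$, so $\dim D_i^h\le p-1$. For a context in general position, $|A_i^h|\le p$.*

*(b) **Summed heads.** Suppose $\ell$ depends on the heads only through the sums $\sum_h\beta_k^h$, and the common gradient $r_i$ is nonzero. Then $\sum_h\dim D_i^h\le p-1$. For a context in general position, $\sum_h(|A_i^h|-1)\le p-1$.*

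*(c) **Low-rank gradients.** If $\lambda>0$, the bounds in (a) hold with $\dim\operatorname{span}\{r_k^h\}_k$ in place of $p$.*

Stationarity alone only places the attended values in a hyperplane. Trained values need not be generic, and there are stationary points at which all of them coincide. But if the attended values are affinely dependent, attention can move among the tokens without changing the output, and the values can then exploit the change. Such a point is a strict saddle.

**Proposition 3.5 (Sharpness).** *For all $T\ge p$ there is a task with $\lambda=0$ and a steerable query with $T$ affinely independent tokens such that, on a set of initializations of positive measure, the limit has $r\ne0$ and attends to exactly $p$ tokens.*

Both conditions on the query are needed. Unregularized regression to one target $\beta_*$ has $r=0$ and a dense limit (Xu et al., 2026). Two identical inputs with targets $\beta_*\pm b$ give the same flow up to a time change. Their gradients tend to $\pm b$, but neither query is steerable.

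## 4 Implications for Attention Sinks and Deep Transformers

### 4.1 Sinks with a bounded output

In Varre et al. (2026), the one-hot limit comes with diverging values. Arbitrarily small weight decay produces it with bounded values, at a polynomial rate, and also for square loss.

**Corollary 4.1.** *Let $\mathcal L=\ell(\mathbf V\sigma(a))+\frac\lambda2\|\mathbf V\|^2$ with $T\ge2$ tokens and $\lambda>0$. Let $\ell$ be analytic and bounded below, with $\nabla\ell(0)\ne0$. For almost every initialization, $\sigma(a)$ converges to a one-hot vector, the other weights are $t^{-1+o(1)}$, and*
$$t\,(\mathcal L(t)-\mathcal L_\infty)\to1-1/T.$$

The constant is the same for every such loss and every $\lambda$.

### 4.2 Deep transformers

Consider a transformer of any depth, with factored queries and keys, analytic activations and normalizations, and an analytic loss bounded below on a finite dataset. Add trainable biases $w$ to its attention scores, and apply positive weight decay to all other parameters. Relative-position biases are one example.

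**Corollary 4.2.** *Theorems 3.1 and 3.2 hold for this network from every initialization. Suppose further that each head has its own value matrix and a separate bias for every query–token pair in the data. Then Theorem 3.4 holds for every query in every layer, with the limiting inputs of that layer as tokens.*

## 5 Conclusion

For analytic losses with bounded values, polarization is equivalent to a $1/t$ loss curve, whose constant measures the growth of the scores. A steerable query that keeps receiving gradient almost surely retains no more general-position tokens than its head has dimensions. Diverging values, unbounded factored query–key matrices and stochastic optimizers are not covered by our arguments.

---

**Organization of the appendix.** Section A proves gradient inequalities in logarithmic coordinates. Section B uses them to expand a general gradient trajectory. Section C deduces the results of Section 3.1, Section D those of Section 3.2, and Section E those of Section 4.

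## A Preliminaries on Tame Functions

For a subfield $K\subset\mathbb R$, let $\mathbb R_{\rm an}^K$ be the real field expanded by the restricted analytic functions and the powers $u\mapsto u^\alpha$, $\alpha\in K$. Real parameters are allowed. We use three facts (Miller, 1994; van den Dries & Miller, 1996).

- **(F1)** The structure is o-minimal. In particular it has definable choice, and a definable function of $u>0$ is $C^1$ and monotone near $0$.
- **(F2)** Near $0$, such a function is either zero or asymptotic to $cu^\alpha$, with $c\neq0$ and $\alpha\in K$.
- **(F3)** A definable set is a finite union of connected analytic submanifolds.

Call a $C^1$ function $f$ on an open subset of $\mathbb R^n$ *tame* if $(u_1,\dots,u_n)\mapsto f(\log u_1,\dots,\log u_n)$ is definable in $\mathbb R_{\rm an}^K$ for some **countable** $K$. Call $g$ *log-tame* if $e^g$ is tame.

Adding a linear function preserves log-tameness, after enlarging $K$. A log-tame $g$ is tame on each set $\{|g-\gamma|<1\}$, because the logarithm is restricted analytic on compact subintervals of $(0,\infty)$.

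Fix a log-tame $g$ with field $K$. Write
$$\hat y=(y,g(y)),\qquad N=\sqrt{1+\|\nabla g\|^2},\qquad\eta=(\nabla g,-1)/N.$$
Thus $\eta$ is the unit normal to the graph of $g$. It is definable in the coordinates $u_j=e^{y_j}$, since $\partial_{y_j}=u_j\partial_{u_j}$.

**Lemma A.1.** *Let $v\in K^{n+1}$. There are $c>0$ and a finite set $\mathcal V\subset K^{n+1}\setminus v^\perp$ such that*
$$\min_{\nu\in\mathcal V}|\langle\eta,\nu\rangle|\le e^{-c|\langle v,\hat y\rangle|}$$
*whenever $|\langle v,\hat y\rangle|$ is large enough.*

*Proof.* We may assume $\langle v,\hat y\rangle$ is unbounded. Let $\Omega$ be the definable set of limits of $\eta$ along sequences with $|\langle v,\hat y\rangle|\to\infty$.

Take $\eta_*\in\Omega$. By (F1) there is a $C^1$ curve $y(u)$, with $e^{\hat y(u)}$ definable coordinatewise, along which $\eta\to\eta_*$ and $|\langle v,\hat y\rangle|\to\infty$ as $u\downarrow0$. By (F2), $\hat y(u)=\nu\log u+O(1)$ with $\nu\in K^{n+1}$, and so $\langle v,\nu\rangle\ne0$. The coordinates of $u\,\hat y'(u)$ are definable, hence have limits, and l'Hôpital's rule gives $u\,\hat y'(u)\to\nu$. Since $\eta\perp\hat y'$, we obtain $\eta_*\perp\nu$.

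Thus countably many hyperplanes $\nu^\perp$, with $\nu\in K^{n+1}\setminus v^\perp$, cover $\Omega$. By Baire's theorem and analytic continuation, each of the finitely many manifolds given by (F3) lies in one of them. This gives $\mathcal V$.

The supremum of $\min_{\nu\in\mathcal V}|\langle\eta,\nu\rangle|$ over $\{e^{-|\langle v,\hat y\rangle|}\le u\}$ is definable in $u$ and tends to $0$ with $u$. By (F2) it is at most $u^c$ for some $c>0$ and all small $u$. ∎

**Lemma A.2.** *Take a sequence of points $y$ in the domain of $g$ and a sequence of numbers $R\to\infty$. There are a subsequence, a constant $c>0$ and a subspace $E$ spanned by vectors in $K^{n+1}$ such that*
$$\|\operatorname{proj}_E\eta\|\le e^{-cR},\qquad\operatorname{dist}(\hat y,E)=o(R).$$

*Proof.* The first property holds for $E=\{0\}$. Suppose it holds for some $E$ and the second fails. The space $E^\perp$ has a basis in $K^{n+1}$, and some vector $v$ of that basis satisfies $|\langle v,\hat y\rangle|\gtrsim R$ along a subsequence. On a further subsequence, Lemma A.1 gives a fixed $\nu\notin E$ with $|\langle\eta,\nu\rangle|\le e^{-c'R}$. Replace $E$ by $E+\mathbb R\nu$ and decrease $c$. This can happen at most $n+1$ times. ∎

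Given orthonormal vectors $e_1,\dots,e_k$, with $k\ge0$, put $Y_i=\langle e_i,y\rangle$. Let $x$ and $\nabla_\perp$ be the projections of $y$ and $\nabla$ onto their orthogonal complement.

**Lemma A.3.** *Put $\xi=\nabla_\perp g$. Consider a sequence or a curve along which*
$$Y_1\gg\dots\gg Y_k\gg1+\|x\|+|g|, \tag{2}$$
*with no condition if $k=0$. For some $c>0$, the following hold eventually.*

*(a) $|\partial_{e_i}g|\le e^{-cY_i}(1+\|\xi\|)$ for $i\le k$.*

*(b) If $|g|\to\infty$, then $\|\xi\|\ge c$.*

*(c) If $g\gg1+\|x\|$, then $\|\xi\|\ge e^{cg}$.*

*(d) If $\|x\|\to\infty$ and $g=O(\|x\|)$, then $|\langle\xi,x\rangle-g|\le\|x\|^{1/2}(1+\|\xi\|)$.*

*Moreover:*

*(e) If $\|x\|\to\infty$, $x/\|x\|\to e$, $g/\|x\|\to\kappa\in(0,\infty)$ and $\xi\to\kappa e$, then $e$ belongs to a countable set that depends only on $g$.*

*Proof.* For (a)–(d) it suffices to show that every sequence has a subsequence on which the claim holds with some $c$. Indeed, a failure would give a sequence whose $j$-th term violates the claim with $c=1/j$.

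We apply Lemma A.2, using $\hat y=\sum_iY_i(e_i,0)+(x,g)$. If $R\lesssim Y_i$, then $(e_1,0),\dots,(e_i,0)\in E$. To see this, divide by $Y_1$ to get $(e_1,0)\in E$, subtract that term, divide by $Y_2$, and continue. In particular, if $R\lesssim Y_k$ or $k=0$, then
$$\operatorname{dist}((x,g),E)=o(R). \tag{3}$$

(a) The choice $R=Y_i$ gives $|\partial_{e_i}g|\le e^{-cY_i}N$. Since $N\le1+\|\xi\|+\sum_i|\partial_{e_i}g|$, eventually $N\le2(1+\|\xi\|)$. The claim follows with a smaller $c$.

(b) If $\xi\to0$ on a subsequence, then (a) gives $\eta\to(0,-1)$. This contradicts Lemma A.1 with $v=(0,1)$.

(c) Take $R=g$. By (3), $(0,1)\in E$, so $1/N\le e^{-cg}$. Now use $N\le2(1+\|\xi\|)$.

(d) Take $R=\|x\|^{1/2}$. By (3),
$$|\langle\xi,x\rangle-g|/N=|\langle\eta,(x,g)\rangle|\le O(R^2e^{-cR})+o(R)=o(R).$$

(e) Take $R=\|x\|$. By (3), $(e,\kappa)\in E$. By (a), $\nabla g\to\kappa e$, so $(\kappa e,-1)\perp E$. The identity $(1+\kappa^2)(0,1)=\kappa(e,\kappa)-(\kappa e,-1)$ then gives
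$$\operatorname{proj}_E(0,1)=\frac{\kappa}{1+\kappa^2}(e,\kappa).$$
So $E$ determines $e$, and there are countably many possible $E$. ∎

## B Expansion of Gradient Trajectories

**Theorem B.1.** *Let $f$ be tame, and let $y(t)$, $t\ge0$, solve $\dot y=-\nabla f(y)$ in its domain, with $f(y(t))\to f_\infty>-\infty$. Then*
$$y(t)=\sum_{k=1}^m\bar y_k\log_kt+y_\infty+o(1)$$
*for pairwise orthogonal nonzero vectors $\bar y_k$. If $m=0$, the trajectory has finite length and $f-f_\infty=O(t^{-1-\epsilon})$ for some $\epsilon>0$. If $m\ge1$, then $t(f-f_\infty)\to\|\bar y_1\|^2$, and the length up to time $t$ is asymptotic to $\|\bar y_1\|\log t$.*

*Proof.* We proceed in stages. Stage $k$ consists of orthonormal vectors $e_1,\dots,e_k$, a clock $\tau(t)\to\infty$ with positive derivative, and a function $G$ defined near the tail of the trajectory. Primes denote $d/d\tau$, and $\zeta=\nabla_\perp G$. All statements concern late times.

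Stage $0$ is $\tau=t$, $G=-f$. For $k\ge1$ we require that $G$ be log-tame and that

- **(S1)** $Y_1\gg\dots\gg Y_k\gg1+\|x\|+|G|$ and $Y_k\asymp\tau$;
- **(S2)** $x'=\zeta$;
- **(S3)** $|Y_i'|\le e^{o(Y_i)}(1+\|\zeta\|)$ for $i\le k$.

Stage $0$ also satisfies (S2). At every stage $\|x\|=o(\tau)$; for $k=0$ this follows from $\int\|\dot y\|^2<\infty$. We show that either $x$ has finite length or stage $k+1$ exists.

**Step 1: $G$ converges.** For $k\ge1$, Lemma A.3(a) and (S1)–(S3) give, for some $c_0>0$,
$$G'=\|\zeta\|^2+\sum_iY_i'\,\partial_{e_i}G\ge\tfrac12\|\zeta\|^2-e^{-c_0\tau}. \tag{4}$$
Hence $G$ has a limit $\gamma\in(-\infty,\infty]$. If $\gamma=\infty$, Lemma A.3(b) and (4) give $G\gtrsim\tau$, contrary to (S1). For $k=0$, both (4) and the finiteness of $\gamma$ are immediate.

In all cases, therefore, $\int\|\zeta\|^2d\tau<\infty$. The function $\delta=\gamma-G$ is tame on $\{|\delta|<1\}$ and tends to $0$ along the trajectory. The function $g=-\log\delta$ is log-tame on $\{0<\delta<1\}$, with $\xi=\nabla_\perp g=\zeta/\delta$.

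**Step 2: a small gap traps the trajectory.** There are $C\ge1$ and $0<\epsilon<\min(c_0,1/2)$ such that, at late times,
$$e^{-\epsilon\tau}\le\delta\le e^{-C(1+\|x\|)}\quad\Longrightarrow\quad\|\zeta\|\ge\delta^{1-\epsilon}. \tag{5}$$
Otherwise, taking $C=j$ and $\epsilon=1/j$, we find times tending to infinity with $1+\|x\|\ll g\ll\tau$ and $\|\xi\|<e^{g/j}$. This contradicts Lemma A.3(c).

Put $D=\delta+e^{-\epsilon\tau}$ and $M=(\|\zeta\|^2+e^{-\epsilon\tau})^{1/2}$. By (4), $-D'\ge\frac\epsilon2M^2$, so $D$ is positive and decreases to $0$.

Whenever $\delta\le e^{-C(1+\|x\|)}$, we have $M\ge(D/2)^{1-\epsilon}$. If $\delta\ge e^{-\epsilon\tau}$, this follows from (5). If not, it follows from $M\ge e^{-\epsilon\tau/2}\ge(D/2)^{1/2}$. At such times,
$$-(D^\epsilon)'\ge\tfrac{\epsilon^2}4\|x'\|,\qquad-D'\ge\tfrac\epsilon2(D/2)^{2-2\epsilon}. \tag{6}$$

Suppose $\delta\le e^{-C(3+\|x\|)}$ at arbitrarily late times $\tau_*$. Since $\|x\|=o(\tau)$, a late enough one satisfies
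$$D(\tau_*)\le e^{-C(2+\|x(\tau_*)\|)},\qquad4\epsilon^{-2}D(\tau_*)^\epsilon<1.$$
As long as $\|x-x(\tau_*)\|\le1$, we have $\delta\le D\le e^{-C(1+\|x\|)}$, so (6) applies. It bounds the length of $x$ after $\tau_*$ by a number less than $1$. Thus $x$ never leaves this ball and has finite length, and the construction stops. If $k=0$, the second inequality in (6) also gives $f-f_\infty\le D=O(t^{-1/(1-2\epsilon)})$.

In the remaining case, $\delta>0$ at all late times and
$$g\to\infty,\qquad g\le C(3+\|x\|). \tag{7}$$
In particular $\|x\|\to\infty$, and $g$ satisfies (2).

**Step 3: a slower clock.** Define $d\tilde\tau=\delta\,d\tau$, starting from a late time. Since $1/\delta=e^g=e^{o(Y_i)}$,
$$\frac{dx}{d\tilde\tau}=\xi,\qquad\Big|\frac{dY_i}{d\tilde\tau}\Big|\le e^{o(Y_i)}(1+\|\xi\|). \tag{8}$$
Put $\rho=\|x\|$. Lemma A.3(a,b) gives
$$\|\xi\|\ge c,\qquad\frac{dg}{d\tilde\tau}=\|\xi\|^2\big(1+O(1/\rho)\big). \tag{9}$$
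Let $\Lambda$ be the arc length of $x$. By (9) and (7), $\Lambda\lesssim g\lesssim\rho\lesssim\Lambda$ and $\tilde\tau\lesssim g$. By Cauchy–Schwarz, $\Lambda^2\le\tilde\tau\int\|\xi\|^2d\tilde\tau\lesssim\tilde\tau g$. Therefore
$$\Lambda\asymp g\asymp\rho\asymp\tilde\tau.$$

**Step 4: the direction converges.** Let $\chi=d\rho/d\Lambda$, the cosine of the angle between $x$ and $\xi$. Lemma A.3(d) gives
$$g/\rho=\|\xi\|\big(\chi+O(\rho^{-1/2})\big). \tag{10}$$
Together with (9), this yields
$$\frac d{d\Lambda}\frac g\rho=\frac{\|\xi\|}\rho\big(1-\chi^2+O(\rho^{-1/2})\big).$$
The error is integrable, because $\|\xi\|\rho^{-3/2}d\Lambda\lesssim g^{-3/2}dg$. The main term is nonnegative and $g/\rho\asymp1$. Hence
$$g/\rho\to\kappa\in(0,\infty),\qquad\int^\infty(1-\chi^2)\,d\log\Lambda<\infty.$$

The direction $x/\rho$ is Lipschitz in $\log\Lambda$. So each of its cluster points $e$ is also its limit along a sequence with $\chi^2\to1$. On that sequence, (10) forces $\chi\to1$ and $\|\xi\|\to\kappa$, so $\xi\to\kappa e$.

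By Lemma A.3(e), the cluster set is countable. It is also connected, being the cluster set of a continuous curve in a compact sphere. It is therefore a single point, which we call $e_{k+1}$.

**Step 5: the next stage.** Put $\tilde G=g-\kappa Y_{k+1}$, a log-tame function. Let $\tilde x$ and $\tilde\zeta$ be the parts of $x$ and $\xi$ orthogonal to $e_{k+1}$. Step 4 gives $Y_{k+1}\sim\rho\asymp\tilde\tau$ and $\|\tilde x\|+|\tilde G|=o(Y_{k+1})$. This is (S1) for the new stage, and (S2) follows from (8).

Lemma A.3(a), applied to $\tilde G$ and $e_1,\dots,e_{k+1}$, gives
$$\frac{dY_{k+1}}{d\tilde\tau}=\partial_{e_{k+1}}g=\kappa+O\big(e^{-c\tilde\tau}(1+\|\tilde\zeta\|)\big). \tag{11}$$
Thus $\|\xi\|\lesssim1+\|\tilde\zeta\|$, and (8) and (11) give (S3).

**Step 6: comparing the clocks.** Step 1 at the new stage shows that $\tilde G$ converges and $\int\|\tilde\zeta\|^2d\tilde\tau<\infty$. By (11), $Y_{k+1}-\kappa\tilde\tau$ converges, and hence so does $g-\kappa^2\tilde\tau$. Integrating $d\tau/d\tilde\tau=e^g$ gives $\tau\sim e^g/\kappa^2$. Consequently
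$$\tau\delta\to\kappa^{-2},\qquad Y_{k+1}-\kappa^{-1}\log\tau\ \text{converges},\qquad\tilde\tau\sim\kappa^{-2}\log\tau. \tag{12}$$
Also $\int\|\xi-\kappa e_{k+1}\|^2d\tilde\tau<\infty$, so
$$\Lambda=\kappa\tilde\tau+O(\sqrt{\tilde\tau})\sim\kappa^{-1}\log\tau. \tag{13}$$

**Conclusion.** The construction stops at some stage $m\le n$, where $x$ has finite length and so converges. By (12) and induction, the clock of stage $k$ is asymptotic to a positive multiple of $\log_kt$, with $\log_0t=t$. Its logarithm therefore differs from $\log_{k+1}t$ by a convergent term. The expansion follows with $\bar y_{k+1}=e_{k+1}/\kappa$, where $\kappa$ is the constant found at stage $k$. If $m\ge1$, the last two claims are (12) and (13) at stage $0$. ∎

## C The Time Law for Attention

*Proof of Theorem 3.1.* Restrict $\theta$ to an open bounded box containing $\theta(t)$. Let $K$ be the field generated by the entries of the $\phi_{ij}$.

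Each $s_{ij}$ is a ratio of sums of monomials in the $e^{w_l}$, with exponents in $K$. On the box, $\theta_l$ is a restricted analytic function of $e^{\theta_l}$. The restriction of $F$ to the compact product of $\Delta$ and the closed box is definable. Hence $\mathcal L$ is tame and Theorem B.1 applies.

Since $\theta$ is bounded, the $\theta$-components of all $\bar y_k$ vanish. The asymptotics of the weights follow from $1/s_{ij}=\sum_k\exp\langle\phi_{ik}-\phi_{ij},w\rangle$. ∎

*Proof of Theorem 3.2.* The three limits are given by Theorem B.1. If $m=0$, then $w$ converges and (a) holds. Suppose $m\ge1$. The velocity $\dot w$ lies in the span of the differences $\phi_{ij}-\phi_{ik}$, so $\bar w_1$ does too. Some difference therefore has nonzero inner product with $\bar w_1$. The corresponding score gap diverges, which gives (b). ∎

*Proof of Corollary 3.3.* If no token is discarded, both vectors are zero. Otherwise fix $j_i\in A_i$, and put $\psi_{ik}=\phi_{ij_i}-\phi_{ik}$ and $c_{ik}=F_{ik}-\sum_js_{ij}F_{ij}$. Let $E$ be the subspace defined by the equality constraints. The chain rule and $\sum_ks_{ik}c_{ik}=0$ give
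$$\operatorname{proj}_E\dot w=\sum_i\sum_{k\notin A_i}c_{ik}s_{ik}\operatorname{proj}_E\psi_{ik}. \tag{14}$$
Each $c_{ik}$ in this sum has a positive limit.

Score gaps within $A_i$ are bounded, so every $\bar w_l$ lies in $E$. For $k\notin A_i$ the gap $\langle\psi_{ik},w\rangle$ tends to $+\infty$, so the first nonzero $\langle\psi_{ik},\bar w_l\rangle$ is positive. For small $\epsilon>0$, the vector $v=\sum_l\epsilon^l\bar w_l\in E$ thus has $\langle\psi_{ik},v\rangle>0$ for all $k\notin A_i$. Pairing (14) with $v$ gives $\int_0^ts_{ik}=O(\log t)$.

On the other hand, $s_{ik}=t^{-\langle\psi_{ik},\bar w_1\rangle+o(1)}$. Hence $\langle\psi_{ik},\bar w_1\rangle\ge1$, and $s_{ik}$ is integrable if the inequality is strict.

Integrate (14), divide by $\log t$ and pass to a subsequence. We obtain $\bar w_1=\sum\alpha_{ik}\operatorname{proj}_E\psi_{ik}$, where $\alpha_{ik}\ge0$ vanishes on inactive constraints. These are the optimality conditions of the strictly convex minimum-norm problem. ∎

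## D The Head-Dimension Bound

### D.1 Second-order conditions at infinity

Parameter increments act on states $X=(S,\theta)\in\Delta\times\mathbb R^{n_2}$. For $u=(u_w,u_\theta)$, define $u\cdot X$ by adding $u_\theta$ to $\theta$, multiplying $s_{ij}$ by $e^{\langle\phi_{ij},u_w\rangle}$, and renormalizing each row.

Put $F_X(u)=F(u\cdot X)$ and $\mathsf H(X)=\nabla^2F_X(0)$. Both $\nabla F_X(0)$ and $\mathsf H(X)$ are continuous up to the boundary of $\Delta$. With $\pi(y)=(S(w),\theta)$, we have $\pi(y+u)=u\cdot\pi(y)$. Therefore $\mathcal L(y+u)=F_{\pi(y)}(u)$.

**Lemma D.1.** *The limit $X_*$ of $\pi(y(t))$ along an admissible trajectory satisfies $\nabla F_{X_*}(0)=0$. Outside a null set of initializations, it also satisfies $\mathsf H(X_*)\succeq0$.*

*Proof.* The gradient $\nabla\mathcal L(y(t))$ is square integrable and converges to $\nabla F_{X_*}(0)$. This proves the first claim.

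Fix a state $X_*$ at which $\mathsf H_*=\mathsf H(X_*)$ has negative eigenvalues, all at most $-\gamma<0$. Split $u=u_-+u_+$ along the negative and nonnegative eigenspaces, and put $Q(u)=\|u_-\|^2-\|u_+\|^2$. Choose $\epsilon>0$ and a compact neighborhood $O$ of $X_*$ such that
$$\|\mathsf H(u\cdot X)-\mathsf H_*\|_{\rm op}\le\gamma/4\qquad(X\in O,\ \|u\|\le\epsilon).$$

Suppose $u\ne0$ fixes $X_*$. Then $u_\theta=0$, and $\langle\phi_{ij},u_w\rangle$ is constant on the support of each row. So every multiple of $u$ fixes $X_*$, and $F_{X_*}$ is invariant under these translations. Hence $\mathsf H_*u=0$ and $Q(u)<0$. By compactness we can therefore shrink $O$ so that
$$u\cdot X\notin O\qquad(X\in O,\ \|u\|=\epsilon,\ Q(u)\ge0). \tag{15}$$

Let $\mathcal B$ be the closed set of parameters whose whole forward orbit is mapped into $O$ by $\pi$. Suppose two points of $\mathcal B$ differ by $u$ with $\|u\|<\epsilon$ and $Q(u)>0$. While $\|u\|\le\epsilon$, the difference of their orbits obeys $\dot u=-\bar{\mathsf H}u$, where the averaged Hessian $\bar{\mathsf H}$ is within $\gamma/4$ of $\mathsf H_*$. While also $Q>0$,
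$$\dot Q\ge2\gamma\|u_-\|^2-\tfrac\gamma2\|u\|^2\ge\gamma Q.$$
So $\|u\|$ reaches $\epsilon$ with $Q>0$, contradicting (15).

Every line parallel to a fixed negative eigenvector therefore meets $\mathcal B$ in a discrete set, and $\mathcal B$ is null by Fubini's theorem. The interiors of countably many such $O$ cover all states with $\mathsf H\not\succeq0$. A trajectory converging to one of these states enters the corresponding $\mathcal B$ at an integer time. Finite-time flow maps are diffeomorphisms onto their images, so these initializations form a null set. ∎

### D.2 Proofs of the bounds

*Proof of Theorem 3.4.* Take a limit satisfying both conclusions of Lemma D.1, and drop the index $i$. Let $J$ be a single head in (a) and the set of all heads in (b). The heads in $J$ share one gradient $r\ne0$. We show that
$$(d^h)_{h\in J}\longmapsto\sum_{h\in J}W_V^hd^h$$
maps $\bigoplus_{h\in J}D^h$ injectively into $r^\perp$.

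Let $\mu^h=Z^\top s^h$, and let $C^h$ be the covariance of the tokens under $s^h$. Its range is $D^h$. Given $d^h=C^hx^h\in D^h$, steerability provides a direction $u$ in the attention matrices such that $\epsilon u$ tilts this query's row in head $h$ by $\epsilon Zx^h$ and fixes all other rows. The tilted mean $\mu^h(\epsilon)$ stays in $\mu^h+D^h$. Hence
$$(\mu^h)'(0)=d^h,\qquad(\mu^h)''(0)\in D^h.$$
Stationarity in the direction $u$ gives $\langle r,\sum_hW_V^hd^h\rangle=0$. The $d^h$ were arbitrary, so $W_V^hD^h\perp r$ for each $h\in J$.

Now suppose $\sum_hW_V^hd^h=0$. Let $v$ be the direction that changes $W_V^h$ by $r(d^h)^\top$ for $h\in J$, and put $\Phi(\epsilon,\delta)=F_{X_*}(\epsilon u+\delta v)$. Writing $r(\epsilon,\delta)$ for the negative output gradient at the perturbed state,
$$\partial_\epsilon\Phi=-\Big\langle r(\epsilon,\delta),\ \sum_{h\in J}\big(W_V^h+\delta\,r(d^h)^\top\big)(\mu^h)'(\epsilon)\Big\rangle.$$
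The second factor vanishes at the origin. There, consequently,
$$\partial_\epsilon^2\Phi=-\sum_h\langle r,W_V^h(\mu^h)''(0)\rangle=0,\qquad\partial_\delta\partial_\epsilon\Phi=-\|r\|^2\sum_h\|d^h\|^2.$$
A positive semidefinite matrix with a zero diagonal entry vanishes on that row. So every $d^h$ is zero, which proves injectivity and the dimension bounds.

In general position, $p+1$ attended tokens would give $\dim D^h\ge p$. Thus $|A^h|\le p$ and $|A^h|=\dim D^h+1$. This completes (a) and (b).

For (c), stationarity in $W_V^h$ reads $\lambda W_V^h=\sum_kr_k^h(\mu_k^h)^\top$. So $W_V^hD^h$ lies in $\operatorname{span}\{r_k^h\}_k\cap r^\perp$, which has codimension one in that span. ∎

*Proof of Proposition 3.5.* Use one head whose tokens are the standard basis of $\mathbb R^T$, and write $\mathbf V=W_V$. One query, with nonzero embedding, sees all tokens. Each of $T$ further queries sees a different single token. The first query is steerable, since the other rows have one entry each. With $\mathbf V_0=[I_p\ 0]$, take
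$$\mathcal L=\tfrac M2\|\mathbf V-\mathbf V_0\|^2+\tfrac12\|\mathbf Vs-2\cdot\mathbf 1\|^2.$$
The first term is a square loss on the single-token queries. It makes every trajectory admissible.

The function $\varphi(s)=\frac12\|\mathbf V_0s-2\cdot\mathbf 1\|^2$ has a unique minimizer $s^*$ on the simplex, uniform on the first $p$ tokens. The initializations with $\mathcal L<\varphi(s^*)+1/M$ form a nonempty open set. Along their trajectories, $\|\mathbf V-\mathbf V_0\|=O(M^{-1/2})$ and $\varphi(s)\le\varphi(s^*)+O(M^{-1/2})$.

For large $M$, the first $p$ weights therefore stay above $1/(2p)$, and $r=2\cdot\mathbf 1-\mathbf Vs$ stays away from zero. By Theorem 3.4(a), the other weights vanish in the limit for almost every such initialization. ∎

## E Sinks and Deep Transformers

*Proof of Corollary 4.1.* This is the layer (1) with one head, $Z=I$, one unit query $q$ and $a=W_Aq$. The query is steerable.

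At the limit, $\lambda\mathbf V=rs^\top$. If $r=0$, then $\mathbf V=0$ and $r=-\nabla\ell(0)\ne0$, a contradiction. Theorem 3.4(c) now shows that $s$ is a basis vector $e_j$ for almost every initialization.

The columns of the limit satisfy $\langle r,\mathbf V_k\rangle=0<\|r\|^2/\lambda=\langle r,\mathbf V_j\rangle$ for $k\ne j$, so Corollary 3.3 applies. The minimum-norm solution of the constraints $a_j-a_k\ge1$ is $e_j-\mathbf 1/T$. All its gaps equal $1$, and its squared norm is $1-1/T$. Theorems 3.1 and 3.2 give the two rates. ∎

*Proof of Corollary 4.2.* Let $s_i$ be the softmax of the biases in row $i$, and let $k_{ij}$ be its query–key scores. The actual attention weights are
$$\tilde s_{ij}=\frac{s_{ij}e^{k_{ij}}}{\sum_ls_{il}e^{k_{il}}}.$$
The denominator is positive on the closed simplex. By induction over layers, the loss is analytic in $(S,\theta)$ near $\Delta\times\mathbb R^{n_2}$. Weight decay bounds $\theta$, so Theorems 3.1 and 3.2 and Lemma D.1 apply. The $k_{ij}$ converge, so $\tilde s_{ij}/s_{ij}$ has a positive finite limit. The statements about weights therefore hold for $\tilde s$ as well.

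For the second claim, fix a layer. The proof of Theorem 3.4 perturbs only that layer's biases and value matrices, which leaves its input tokens and its scores $k_{ij}$ unchanged. Adding $\epsilon Z_ix$ to the biases of row $i$ tilts $\tilde s_i$ exactly as required. The later layers are part of $\ell$, and the proof applies with $\tilde s$ in place of $s$. ∎
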